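# Marginal information and posterior collapse in nonparametric Bayesian inference through Gaussian processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A simple way to inform a Bayesian model about a marginal distribution is to append hypothetical records simulated from that distribution. One expects more records to give better inferences, and their limit to give the marginally constrained model. We show that this is false for standard Gaussian process priors on densities. Too many records make the posterior inconsistent, even though they come from the true marginal and the truth lies in the Kullback–Leibler support of the prior. With $m$ observations, of which $n$ are complete, we find the order of the threshold and describe what happens beyond it. For a squared exponential kernel and a categorical response, the threshold is $m=n^{1+\Theta(1/\log\log n)}$, and beyond it the posterior declares the variables independent. Learning the lengthscale under the usual gamma prior does not prevent this as $m\to\infty$. For a Matérn kernel of regularity $\alpha$ in dimension $d$, the threshold is $m\asymp n^{1+2\alpha/d}$, and the records act as an explicit penalty on the conditional distribution. Under the exponential link, this penalty drives the conditional to the equilibrium measure of the covariance kernel, whatever responses were observed.

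## 1 Introduction

Statisticians often know much more about some coordinates of their data than about others. A census may give the distribution of a covariate $X$, while a response $Y$ is recorded only in a small survey. A general recipe for using such knowledge is to keep one's usual prior on the joint density, simulate many values of $X$ from its known distribution, and treat these as observations with $Y$ missing. This is the hypothetical records method of Schifeling and Reiter [1], in the form discussed by Tang and Rao [2]. The same posterior arises in semi-supervised learning, where the extra values of $X$ are real.

Tang and Rao point out that the method imposes the marginal exactly only with infinitely many records, and that there is no clear rule for how many to use. They avoid the issue by modeling the marginal and the conditional separately. Two questions remain. What does a nonparametric posterior converge to as records are added, and how many records can safely be used?

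We answer both questions for two standard families of Gaussian process priors. The limit is degenerate, and the responses cannot correct it. As an illustration, let $X$ be uniform and let a binary $Y$ follow a logistic regression on $X$ with nonzero slope. A logistic Gaussian process prior with a squared exponential kernel learns this regression from $n$ complete observations. After $n^{1.01}$ further draws of $X$ are appended, the posterior concentrates, as $n\to\infty$, on densities under which $Y$ is nearly independent of $X$.

The two families fail for different reasons. Squared exponential paths are entire functions, and a positive sum of exponentials of such functions can be constant only if every term is constant. We prove a quantitative form of this rigidity. Matérn paths are rough, and how much roughness reaches the marginal depends on the conditional. Records from a smooth marginal therefore count as evidence for the conditionals that hide the roughness best. We compute the leading term of this evidence exactly.

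## 2 Related work

Schifeling and Reiter [1] work with categorical data. Their marginal is finite-dimensional, and our results do not concern that case. Kessler, Hoff and Dunson [3] impose information about a functional by conditioning the prior on it. This conditional law is defined only for almost every value of the functional. When the functional is a whole marginal density, the smooth densities that one would specify in practice typically form a null set. Our theorems describe what happens when such a density is approached through data.

Liang, Mukherjee and West [4] explain that unlabeled data affect prediction through prior dependence between the marginal and the conditional. Cozman and Cohen [5] show that such data can harm a misspecified parametric classifier. Wade et al. [6] observe that the covariate likelihood can dominate a Dirichlet process mixture when there are many covariates. In the other direction, Sanz-Alonso and Yang [7] prove that unlabeled data help when they are used to build a graph-based prior.

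Inconsistent nonparametric posteriors are classical [8]. The priors studied here, however, are consistent for complete data [9, 10], and the quantity they get wrong is identified by the complete observations. The positive parts of our theorems follow the usual prior mass and testing method [10, 11]. To our knowledge, the collapse, its limits and the matching thresholds are new.

Log-determinant asymptotics for the evidence of Gaussian process models appear in Seeger, Kakade and Foster [12], building on Widom [13]. Our Matérn analysis needs matching upper and lower bounds for a nonlinear image of the process, uniformly over the unknown conditional. It also uses the coherent state argument of Berezin [14]. Our squared exponential analysis rests on theorems of Borel and Cartan [15, 16], and adapts the classical device of eliminating exponentials by differentiation.

## 3 Problem statement and main results

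Let $\mathcal X=[0,1]^d$, let $\mathcal Y$ be a finite set or a unit cube, and let $\nu$ be the uniform probability on $\mathcal Y$. We observe independent draws $X_1,\dots,X_m$ from a density $p_0$. For $i\le n$ we also observe $Y_i$, drawn from the $\nu$-density $q_0(\cdot|X_i)$. Both $p_0$ and $q_0$ are continuous and strictly positive. Limits are taken as $m\to\infty$ with $1\le n=n_m\le m$, so $n$ may stay fixed.

### 3.1 The nonparametric Bayesian model

Under the prior $\Pi$, the function $\lambda$ is a centered Gaussian process on $\mathcal X\times\mathcal Y$ with covariance $k(x-x')K(y,y')$. The kernel $K$ is any positive definite matrix if $\mathcal Y$ is finite, and is squared exponential if $\mathcal Y$ is a cube. The joint density is
$$
p_\lambda(x)\,q_\lambda(y|x)=\frac{\Psi(\lambda(x,y))}{Z_\lambda},\qquad Z_\lambda=\iint\Psi(\lambda)\,d\nu\,dx .
$$
The link $\Psi$ is either the exponential [17] or the sigmoid $\sigma(t)=1/(1+e^{-t})$ [18].

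The posterior *concentrates on* a sequence of sets if their posterior mass tends to one in probability. A nonnegative quantity *vanishes* if, for every $\eta>0$, the posterior concentrates on the set where it is below $\eta$. Put
$$
\|q_\lambda-q_0\|_*=\iint|q_\lambda-q_0|\,p_0\,d\nu\,dx .
$$
The posterior is *consistent* if this distance vanishes. It *rejects the truth* if it concentrates on $\{\|q_\lambda-q_0\|_*>c\}$ for some $c>0$.

### 3.2 Squared exponential kernels

We first state two classical results, in the form given in [16]. For a sequence of tuples $(f_1,\dots,f_M)$ of zero-free holomorphic functions on a disc, an index set $I$ is a *C-class* if there is $i\in I$ such that the ratios $f_j/f_i$, $j\in I$, are locally uniformly bounded and their sum tends to zero locally uniformly.

**Lemma 1 (Borel; Cartan [15]).**

*(i) If zero-free entire functions $f_1,\dots,f_M$ sum to zero, they can be partitioned into groups of proportional functions, each group summing to zero.*

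*(ii) Every sequence of $M$-tuples of zero-free holomorphic functions on a disc, each tuple summing to zero, has a subsequence for which either $\{1,\dots,M\}$ is a C-class or there are two disjoint C-classes.*

Data give only an approximate identity, and only on a real interval. The next lemma shows that this is enough.

**Lemma 2.** *Fix $M$. Consider a sequence of tuples $(P_1,\dots,P_M)$ of real polynomials of degree at most $J$ such that*
$$
\int_0^1\Big|\sum_{y=1}^M e^{P_y(x)}-1\Big|\,dx\le e^{-L},\qquad L\to\infty,\quad J/L\to0 .
$$
*Along a subsequence, every $e^{P_y}$ converges in measure on $[0,1]$ to a constant.*

We prove this lemma and the following theorem in Appendix B. Say that the posterior *collapses to independence* if
$$
\iint\|q_\lambda(\cdot|x)-q_\lambda(\cdot|x')\|_1\,dx\,dx'
$$
vanishes. It then rejects every $q_0$ that depends on $x$.

**Theorem 1.** *Let $\mathcal Y$ be finite, $\Psi=\exp$ and $k(x)=\exp(-a^2|x|^2/2)$. Suppose that $\log p_0$ is a polynomial, and put*
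$$
\Delta_m=\log(m/n)\,\frac{\log\log m}{\log m}.
$$

*(a) If $a>0$ is fixed and $\Delta_m\to0$, the posterior is consistent.*

*(b) If $a>0$ is fixed and $\Delta_m\to\infty$, the posterior collapses to independence. This holds in particular if $m\ge n^{1+c}$ for some $c>0$.*

*(c) If $a^d$ has a gamma prior and $n=o((\log m)^{d+1})$, the posterior collapses to independence.*

The assumption on $p_0$ covers uniform, truncated exponential and truncated normal marginals. The hyperprior in (c) is the one known to give adaptive rates with complete data [19].

### 3.3 Matérn kernels

In this subsection, fix $a,\alpha>0$, put $s=\alpha+d/2$, and let
$$
k(x)=(2\pi)^{-d}\int e^{i\omega\cdot x}(a^2+|\omega|^2)^{-s}\,d\omega .
$$
Assume that $p_0$ is Hölder of some order $\beta>\alpha$, and that either $\mathcal Y$ is finite or $d=1$. Both links are allowed.

For $v\in C(\mathcal Y)$ and a signed measure $\rho$, define
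$$
\rho_v(dy)=\frac{\Psi'(v(y))\,\nu(dy)}{\int\Psi(v)\,d\nu},\qquad \mathcal E(\rho)=\iint K\,d\rho\,d\rho .
$$
Write $\lambda(x)$ for $\lambda(x,\cdot)$. For the exponential link, $\rho_{\lambda(x)}$ is the conditional law of $Y$ given $X=x$. Set
$$
\gamma=\frac{d}{2\alpha+d},\qquad N=m^\gamma,\qquad \kappa=\frac{v_d\,\pi(1-\gamma)}{2(2\pi)^d\sin\pi\gamma},
$$
where $v_d$ is the volume of the unit ball. Finally, for $\delta\ge0$ let
$$
F(\lambda)=\kappa\int\{p_0(x)\,\mathcal E(\rho_{\lambda(x)})\}^\gamma dx,\qquad
D_\delta(\lambda)=\iint p_0q_0\log\frac{q_0}{q_\lambda+\delta}\,d\nu\,dx .
$$
Thus $D_0$ is the conditional Kullback–Leibler divergence. The records add the penalty $NF$ to the usual loss $nD_0$.

**Theorem 2.** *For every continuous $\lambda_0$ with $p_{\lambda_0}=p_0$, and all $\delta,\eta>0$, the posterior concentrates on*
$$
\{\lambda:\ NF(\lambda)+nD_\delta(\lambda)\le NF(\lambda_0)+nD_0(\lambda_0)+\eta(N+n)\}.
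$$

The *equilibrium measure* $\mu_K$ is the unique probability measure on $\mathcal Y$ that minimizes $\mathcal E$. It depends only on the prior. The norm $\mathcal E^{1/2}$ metrizes weak convergence of probability measures on $\mathcal Y$.

**Theorem 3.**

*(a) If $N/n\to0$, the posterior is consistent.*

*(b) Let $\Psi=\exp$. If $N/n\to\infty$, then $\int\mathcal E(q_\lambda(\cdot|x)\nu-\mu_K)\,dx$ vanishes. If $\liminf N/n>0$, the posterior rejects the truth, unless $q_0(\cdot|x)\nu=\mu_K$ for all $x$.*

*(c) Let $\Psi=\sigma$ and let $\mathcal Y$ be a cube. Let $U_{\lambda,x}$ be the uniform density on $\{y:\lambda(x,y)>0\}$, or on $\mathcal Y$ if that set is empty. If $N/n\to\infty$, then $\int\|q_\lambda(\cdot|x)-U_{\lambda,x}\|_1dx$ vanishes. If $q_0\not\equiv1$, there is $\tau_0<\infty$ such that the posterior rejects the truth whenever $\liminf N/n>\tau_0$.*

For the exponential link, and apart from at most one conditional, consistency therefore holds if and only if
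$$
m=o(n^{1+2\alpha/d}).
$$
Theorems 2 and 3 are proved in Appendix C.

## 4 Examples

We take $d=1$, $p_0=1$, the exponential link and the Ornstein–Uhlenbeck kernel $\alpha=1/2$. Then $N=\sqrt m$ and $\kappa=1/4$, and the threshold is $m\asymp n^2$.

### 4.1 A binary response

Let $\mathcal Y=\{0,1\}$ and write $\theta(x)$ for the conditional probability of $Y=1$. If $K$ is the identity, the penalty is
$$
NF=\frac{\sqrt m}{4}\int_0^1\sqrt{\theta(x)^2+(1-\theta(x))^2}\,dx .
$$
For $m\gg n^2$, the posterior predicts a fair coin toss at almost every $x$.

Now use the equally natural parametrization $\lambda(x,y)=\lambda_1(x)+y\lambda_2(x)$, with independent processes of covariance $k$. The energy becomes $1+\theta^2$, so $\mu_K$ is the point mass at $0$. For $m\gg n^2$, the posterior probability of $Y=1$ tends to zero, even if most observed responses equal $1$.

### 4.2 A continuous response

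Let $\mathcal Y=[0,1]$ and $K(y,y')=e^{-(y-y')^2/2}$. The function $K(y,0)+K(y,1)$ is concave and symmetric on $[0,1]$, so it is smallest at the endpoints. Hence $\mu_K$ puts mass $1/2$ on each endpoint. For $m\gg n^2$, the posterior conditional piles up at these two points, whatever the true density is.

## 5 Conclusions

For the priors studied here, the limit of the hypothetical records method is a degenerate model, and Theorems 1 and 3 give the order of the number of records that can be tolerated. A model that fixes the marginal and puts a separate prior on the conditional, as in [2], is immune, because the records do not enter its posterior. Our results thus give a statistical reason for that factorization. They also show that correctly specified unlabeled data can destroy Bayesian consistency.

Several cases remain open. Theorem 1 treats the kernel used in the experiments of [2], and Theorem 3(c) treats their link, but we have not treated the two together. We have not studied Matérn priors with learned hyperparameters, or marginals rougher than the prior. We do not claim that the condition in Theorem 1(c) is sharp. All our results are asymptotic and do not quantify the effect at a given sample size.

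## Appendix A: Basics of consistency

Throughout, $\|\cdot\|$ is the supremum norm, $c$ and $C$ are positive constants, and "w.h.p." means with probability tending to one under the true law $\mathbb P_0$. The law of the data under $\lambda$ is $\mathbb P_\lambda$. Put
$$
\mathcal L(\lambda)=\prod_{i\le m}\frac{p_\lambda}{p_0}(X_i),\qquad
\mathcal L'(\lambda)=\prod_{i\le n}\frac{q_\lambda}{q_0}(Y_i|X_i),\qquad
\mathcal Z=\int\mathcal L\mathcal L'\,d\Pi .
$$
Since $\mathbb E_0\mathcal L\mathcal L'=1$, a bound $\mathcal Z\ge e^{-t}$ w.h.p. lets us discard sets of prior mass $o(e^{-t})$.

Let $S(v)=\int\Psi(v)d\nu$ and $G=\log S$. For both links, the first two derivatives of $\log\Psi$ are bounded by one. Hence $\rho_v$ is a subprobability measure, and
$$
|G(v+u)-G(v)-\rho_v(u)|\le\|u\|^2,\qquad \|\rho_{v+u}-\rho_v\|_1\le2\|u\|. \tag{1}
$$
Also, $\log p_\lambda$ and $\log q_\lambda$ are $2$-Lipschitz in $\lambda$.

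For Gaussian $\Pi$, let $H$ be its reproducing kernel Hilbert space (RKHS), with unit ball $H_1$. Fix a compact set $\mathcal A$ with $\Pi(\mathcal A)\ge1/2$, and put $\mathcal B(r)=\mathcal A+\sqrt{2r}H_1$. Borell's inequality [20] gives $\Pi(\mathcal B(r)^c)\le e^{-r}$. The metric entropy of $H_1$ at radius $\delta$ is $o(\delta^{-2})$ as $\delta\to0$ [21]. Thus $\mathcal B(r)$ has entropy $o(r)$ at every fixed radius.

**Lemma 3.** *Let $\Pi$ be Gaussian, let $\delta,\eta\in(0,1)$, and let $r\ge n$ tend to infinity. Suppose that functions $\Phi_m\ge0$ and events $E_m$, determined by $X_1,\dots,X_m$, satisfy $\mathbb P_0(E_m)\to1$ and*
$$
\int\mathbb P_\lambda(E_m)e^{\Phi_m(\lambda)}\,\Pi(d\lambda)\le e^{\eta r}.
$$
*If $\mathcal Z\ge e^{-t}$ w.h.p., with $0\le t=O(r)$, the posterior concentrates on $\{\Phi_m+nD_\delta\le t+4\eta r\}$.*

**Proof.** We may restrict to $\mathcal B=\mathcal B(t+r)$. The functions $w_\lambda=\log\max\{q_0/(q_\lambda+\delta),\eta\}$ are uniformly bounded and Lipschitz in $\lambda$. Their true mean is at least $D_\delta(\lambda)$, and $\int e^{w_\lambda}q_\lambda\,d\nu\le1+\eta$.

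By Hoeffding's inequality on a net of $\mathcal B$, the following event $E'$ holds w.h.p.:
$$
\sum_{i\le n}w_\lambda(X_i,Y_i)\ge nD_\delta(\lambda)-\eta r\quad\text{for all }\lambda\in\mathcal B .
$$
Changing measure and integrating out the responses gives
$$
\mathbb E_0\Big[1_{E_m\cap E'}\int_{\mathcal B}e^{\Phi_m+nD_\delta}\mathcal L\mathcal L'\,d\Pi\Big]\le e^{\eta r}(1+\eta)^ne^{\eta r}\le e^{3\eta r}.
$$
Markov's inequality finishes the proof. ∎

Pinsker's inequality, applied to $(q_\lambda+\delta)/(1+\delta)$, gives
$$
D_\delta(\lambda)\ge\tfrac12(\|q_\lambda-q_0\|_*-2\delta)_+^2-\delta. \tag{2}
$$

## Appendix B: Squared exponential kernels

### B.1 Proof of Lemma 2

We pass to subsequences freely. A statement holds *mostly* if it holds on $[0,1]$ outside a set of measure $o(1)$.

Call a sequence of entire functions $A$ *moderate* if $\max_{|z|\le R}|A|\le e^{o(L)}$ for every $R$. Sums, products and derivatives of moderate sequences are moderate. Along a subsequence, a moderate sequence is of one of two kinds:

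- *negligible*, if $\max_{|z|\le1}|A|\le e^{-cL}$;
- *substantial*, if $\max_{|z|\le1}|A|\ge e^{-o(L)}$.

By the three circles theorem, a negligible sequence is exponentially small in $L$ on every disc.

Let $A$ be substantial and $R\ge1$. By Jensen's formula, $A$ has $o(L)$ zeros $z_i$ in $|z|\le4R$. Write $A=A^*\prod(z-z_i)$. The maximum principle on $|z|\le5R$ gives $\log|A^*|\le o(L)$, while $\log|A^*|\ge-o(L)$ at some point of the unit disc. By Harnack's inequality, $\log|A^*|$ and its gradient are $o(L)$ on $|z|\le2R$. Since $\log|x|$ is locally integrable on the line and $1/|z|$ on the plane, averaging over $x$ and over radii gives two facts.

- **(S1)** Mostly, $|A|\ge e^{-o(L)}$.
- **(S2)** There is a circle $|z|=\varrho\in[R,2R]$ on which $|A|\ge e^{-o(L)}$ and $\oint|A'/A|\,|dz|=o(L)$. One circle can be chosen for any two substantial sequences.

*Step 1: reduction to moderate polynomials.* If $\{x\in[0,1]:|P_y|\le L\}$ has measure bounded away from zero, the Remez and Bernstein inequalities give $\max_{|z|\le R}|P_y|\le L(CR)^J$. So $P_y$ is moderate. Otherwise the hypothesis forces $P_y<-L$ mostly, and we delete the index $y$. The remaining terms give a function $U=\sum e^{P_y}-1$ with $|U|\le2e^{-L/2}$ mostly.

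*Step 2: derivatives.* Split $[0,1]$ into equal intervals of length about $w=e^{-L/(4M)}$. In all but a proportion $o(1)$ of them, the last bound holds on at least half of the interval.

On the disc of radius $\sqrt w$ about the center of such an interval, each $P_y$ varies by $o(1)$, so $|U|\le C$. On the concentric disc of radius $2w$, the function $U$ is therefore within $Cw^{2M}=Ce^{-L/2}$ of its Taylor polynomial of degree $4M-1$. The Remez inequality for this polynomial gives $|U|\le Ce^{-L/2}$ on the smaller disc. By Cauchy's estimate, mostly
$$
|U^{(i)}|\le Ce^{-L/4},\qquad 0\le i\le M. \tag{3}
$$

*Step 3: elimination.* Put $P_0=0$. Call $y$ and $y'$ equivalent if $P_y'-P_{y'}'=o(L)$ on every disc. Choose a subsequence with as many equivalent pairs as possible, so that no further subsequence creates another pair.

Group the terms of $U$ by equivalence class:
$$
U=\sum_{j=0}^rA_je^{Q_j},\qquad Q_0=0,\qquad A_0=\sum_{y\sim0,\ y\ne0}e^{P_y}-1 .
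$$
For $j\ge1$, take $Q_j$ to be the member of its class with the largest value at $0$. Then $A_j$ is moderate and at least $1$ on the real line, so it is substantial. The sequence $A_0$ is also moderate, since each of its exponents is at most $1$ somewhere in $[0,1]$ and varies by $o(L)$ on every disc.

Suppose that $A_0$ is substantial. If $r\ge1$, then
$$
A_rU'-(A_r'+Q_r'A_r)U=\sum_{j<r}\tilde A_je^{Q_j},\qquad
\frac{\tilde A_j}{A_jA_r}=\frac{A_j'}{A_j}-\frac{A_r'}{A_r}+Q_j'-Q_r' .
$$
Each $\tilde A_j$ is moderate. If one were negligible, (S2) and Cauchy's formula would give $Q_j'-Q_r'=o(L)$ on every disc, which is excluded. So all the new coefficients are substantial, and we can repeat the operation.

After $r\le M$ steps, we obtain a substantial sequence that is a combination of $U,\dots,U^{(r)}$ with moderate coefficients. This contradicts (3) and (S1). Hence $A_0$ is negligible.

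*Step 4: normality.* On any disc centered at $0$, the functions $e^{P_y}$ occurring in $A_0$, together with $-(1+A_0)$, are eventually zero-free and sum to zero. The first functions are positive on the real line, so every C-class must contain the last one. By Lemma 1(ii), all the functions form one C-class.

We claim that the $e^{P_y}$ are locally bounded. This is clear if the distinguished member of the class is $-(1+A_0)$. If it is $e^{P_i}$, then $(1+A_0)e^{-P_i}$ is locally bounded, zero-free and at least $1$ on the real line. By the theorems of Montel and Hurwitz, its reciprocal is locally bounded, and the claim follows.

A diagonal argument now gives entire limits $f_y$ of these $e^{P_y}$, with $\sum f_y=1$. Each limit is nonnegative on the real line, and is either zero-free or identically zero. Apply Lemma 1(i) to the nonzero limits and $-1$. By positivity every group contains $-1$, so all the $f_y$ are constant. Their sum is one, so the terms of the other classes tend to zero in measure. ∎

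### B.2 Proof of Theorem 1

Put $\ell=\log m$. Given $a$, we have
$$
\lambda(x,y)=\sum_{j\in\mathbb N^d}\zeta_j(y)b_j(x),\qquad b_j(x)=e^{-a^2|x|^2/2}\frac{(ax)^j}{\sqrt{j!}},
$$
with independent $\zeta_j\sim\mathcal N(0,K)$. Let $\Omega$ be the event that $|\zeta_j(y)|\le m+|j|$ for all $j$ and $y$. Then $\Pi(\Omega^c)\le Ce^{-cm^2}$.

*Polynomial approximation.* On $\Omega$, we have $|\lambda(z,y)|\le Cm\exp(Ca^2|z|^2)$ for $z\in\mathbb C^d$. When $J/a^2$ is large, Cauchy's estimate shows that the Taylor polynomial of degree $J$ approximates $\lambda$ on $\mathcal X$ within
$$
Cm\,(Ca^2/J)^{J/2}. \tag{4}
$$
Stirling's formula gives the same bound for the part of the series with $|j|>J$. If $a\le\bar a$ and $1\le\bar a^2=o(\ell)$, then (4) is $O(m^{-2})$ for
$$
J=\lceil12\ell/\log(\ell/\bar a^2)\rceil. \tag{5}
$$

*Prior mass.* Expanding $e^{a^2|x|^2/2}$ and using $(2i)!\le4^i(i!)^2$, we get $\log p_0=\sum c_jb_j$ with $|c_j|\le C(1+|j|/a^2)^C$. Take $J$ as in (5). Require $|\zeta_j(y)-c_j|\le m^{-2}$ for $|j|\le J$, and impose the bounds defining $\Omega$ for $|j|>J$. For $a$ bounded away from zero, this gives
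$$
\Pi(\|\lambda-\log p_0\|\le1/m\mid a)\ge\exp[-CJ^d\{\ell+(J/a^2)^C\}]. \tag{6}
$$
The same bound holds for the ball centered at zero. On the ball in (6), $\mathcal L\ge e^{-2}$ and $\mathcal L'\ge e^{-Cn}$. For fixed $a$, it follows that $\mathcal Z\ge\exp(-Cn-\ell^C)$.

In case (c), integrate (6) over $\ell/\log\ell\le a^2\le2\ell/\log\ell$. This range has prior mass at least $\exp(-C\ell^{d/2})$, and on it $J=o(\ell)$. Therefore
$$
\mathcal Z\ge\exp\{-o(\ell^{d+1})\}. \tag{7}
$$

*Part (a).* Fix $\eta>0$. Let $v$ approximate $\log q_0$ and be polynomial in $x$, and put $\lambda_0(x)=v(x)-G(v(x))+\log p_0(x)$. Then $\lambda_0$ is real analytic near $\mathcal X$ and $p_{\lambda_0}=p_0$. We can arrange that $D_0(\lambda_0)<\eta$.

Take $J=\lfloor\ell/(3\log\ell)\rfloor$. Approximate $e^{a^2|x|^2/2}\lambda_0$ within $Ce^{-cJ}$ by a polynomial of degree $J$. This polynomial is bounded on $\mathcal X$, so its coefficients are at most $C^J$. Thus $\lambda_0$ lies within $Ce^{-cJ}$ of an element of $H$ with squared norm at most $C^JJ!\le\sqrt m$.

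By the Cameron–Martin formula and the centered version of (6), a ball of radius $\delta_m=Ce^{-cJ}$ about $\lambda_0$ has prior mass at least $e^{-C\sqrt m}$. On this ball, $\log\mathcal L$ has mean at least $-Cm\delta_m^2$ and variance at most $Cm\delta_m^2$. Since $\Delta_m\to0$, both $\sqrt m$ and $m\delta_m^2$ are $o(n)$. Jensen's inequality and the law of large numbers give $\mathcal Z\ge e^{-2\eta n}$ w.h.p. Lemma 3 with $\Phi_m=0$ and $r=n$, together with (2), proves consistency.

*The marginal in parts (b) and (c).* Put $r=n+\sqrt m$, so that $\mathcal Z\ge e^{-Cr}$. We may discard $\Omega^c$. In case (c), we may also discard $\{a>\ell^2\}$, by (7). By (4) with $J=\lceil\ell^5\rceil$, the remaining functions have entropy at most $\ell^C$ at radius $1/m$.

For a fixed $\lambda$ with $\|p_\lambda-p_0\|_1=t$, the Hellinger affinity bound gives $\mathbb E_0\mathcal L^{1/2}\le e^{-mt^2/8}$. Hence $\mathbb P_0(\mathcal L>e^{-mt^2/8})\le e^{-mt^2/16}$. Apply this on a net of the functions with $mt^2\ge C'r$, for a large constant $C'$. Within a ball of the net, $\mathcal L$ changes by a bounded factor, and $\mathcal L'\le e^{Cn}$ everywhere. So the posterior concentrates on
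$$
\|p_\lambda-p_0\|_1\le C\sqrt{r/m}. \tag{8}
$$

*The lengthscale in part (c).* Fix $\theta>0$, suppose that $\theta\sqrt\ell\le a\le\ell^2$, and put $B=\lfloor c_0\theta\ell\rfloor$ with $c_0$ small. Consider a uniformly shifted grid of $B^d$ points in $\mathcal X$ with mesh $1/B$. Here the right side of (8) is $O(m^{-1/4})$. So if (8) holds, then for at least half of the shifts, $|\log(p_\lambda/p_0)|\le m^{-1/5}$ at every grid point.

Since $K$ is positive definite, we can write $\lambda(x,y)=V(x)+\lambda^\circ(x,y)$, where $V$ has covariance $ck$ and is independent of $\lambda^\circ$. Then $\log p_\lambda=V+G(\lambda^\circ)-\log Z_\lambda$. Given $\lambda^\circ$ and the shift, the grid condition confines each of the $B^d-1$ differences $V(x_i)-V(x_0)$ to an interval of length $4m^{-1/5}$.

The covariance matrix of $V$ on the grid is Toeplitz. By Poisson summation for its symbol, its least eigenvalue is at least
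$$
c\,(B/a)^d\exp\{-d\pi^2B^2/(2a^2)\}\ge m^{-1/5},
$$
if $c_0$ is small enough. The covariance matrix of the differences obeys the same bound. The prior probability of (8) given $a$ is therefore at most
$$
2(Cm^{-1/10})^{B^d-1}\le\exp(-c\theta^d\ell^{d+1}).
$$
By (7), the posterior concentrates on $a<\theta\sqrt\ell$. As $\theta$ is arbitrary, it concentrates on $a\le\bar a$ for some sequence with $1\le\bar a^2=o(\ell)$.

*Conclusion of parts (b) and (c).* Let $P_y$ be the Taylor polynomial of $\lambda(\cdot,y)$ of degree (5), minus $\log(|\mathcal Y|Z_\lambda p_0)$. By (8),
$$
\int_{\mathcal X}\Big|\sum_ye^{P_y}-1\Big|\,dx\le e^{-2L},\qquad L=\tfrac14\log(m/r)-C .
$$
In case (b), $J=O(\ell/\log\ell)=o(L)$. In case (c), $J=o(\ell)=o(L)$.

For each coordinate direction, the hypothesis of Lemma 2 holds on all but a proportion $e^{-L}$ of the lines in that direction. The lemma applies to every sequence of such lines and functions. Hence the mean oscillation of $e^{P_y}/\sum_{y'}e^{P_{y'}}$ along these lines tends to zero uniformly. This ratio is within $O(m^{-2})$ of $q_\lambda(y|x)/|\mathcal Y|$. Changing $x$ to $x'$ one coordinate at a time completes the proof. ∎

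## Appendix C: Matérn kernels

Put $h=m^{-1/(2s)}$ and $\varepsilon=h^\alpha$, so that $N=h^{-d}=m\varepsilon^2$. Let $\mathcal H$ be the RKHS of $K$, which is dense in $C(\mathcal Y)$. Define
$$
\varphi(t)=\log(1+t)-\frac t{1+t}.
$$
Since $\varphi'(t)=t/(1+t)^2$, a beta integral gives
$$
\tfrac12(2\pi)^{-d}\int\varphi(g|\omega|^{-2s})\,d\omega=\kappa g^\gamma,\qquad g\ge0. \tag{9}
$$

### C.1 An upper bound for the evidence

The first lemma extracts from the prior independent fluctuations at the resolution of the records. A *cell* is a cube $h(Mz+[0,M]^d)\subset\mathcal X$, with $z\in\mathbb Z^d$.

**Lemma 4.** *Given $\eta,\bar g>0$, there are $M\ge1$, finitely many continuous orthonormal functions $\psi_j$ supported in $[0,M]^d$, and numbers $\tau_j>0$, such that*
$$
\tfrac12\sum_j\varphi(g\tau_j)\ge M^d(\kappa g^\gamma-\eta),\qquad 0\le g\le\bar g .
$$
*Moreover, for large $m$ the prior can be realized as*
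$$
\lambda(x,y)=\lambda^\circ(x,y)+\varepsilon\sum_{z}\sum_j\sqrt{\tau_j}\,\psi_j(x/h-Mz)\,\zeta_{zj}(y),
$$
*where $z$ runs over the cells. The $\zeta_{zj}$ are independent centered Gaussian processes with covariance $K$, and are independent of the continuous process $\lambda^\circ$.*

**Proof.** Fix $\iota>0$. Convolve $(1+\iota)(\iota+|\omega|^2)^s$ with a sufficiently concentrated even Schwartz probability density whose Fourier transform has compact support. The result $\mathfrak s$ satisfies
$$
(\iota+|\omega|^2)^s\le\mathfrak s(\omega)\le(1+2\iota)(\iota+|\omega|^2)^s .
$$
The quadratic form $\mathfrak q(f)=(2\pi)^{-d}\int\mathfrak s|\hat f|^2$ is additive over functions whose supports are at least some distance $M_0$ apart.

Let $(\psi_j,1/\tau_j)$ be the eigenpairs of $\mathfrak q$, relative to $L^2$, on the closure of $C_c^\infty((M_0,M)^d)$ in the Sobolev space of order $s$. The eigenfunctions are continuous because $s>d/2$.

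Take a smooth $0\le\chi\le1$ with compact support in $(0,1)^d$, and put $\chi_\omega(x)=\chi(x/M)e^{i\omega\cdot x}$. The function $u\mapsto\varphi(g/u)$ is convex, since its derivative is $-g^2/\{u(u+g)^2\}$. For large $M$, Plancherel's theorem and Jensen's inequality give
$$
\sum_j\varphi(g\tau_j)\ge\int\sum_j\varphi(g\tau_j)|\langle\psi_j,\chi_\omega\rangle|^2\frac{d\omega}{(2\pi)^d}
\ge M^d\|\chi\|_2^2\int\varphi\Big(\frac{g\|\chi_\omega\|_2^2}{\mathfrak q(\chi_\omega)}\Big)\frac{d\omega}{(2\pi)^d}.
$$
As $M\to\infty$, we have $\mathfrak q(\chi_\omega)/\|\chi_\omega\|_2^2\to\mathfrak s(\omega)$. Choose $\iota$ small and $\|\chi\|_2$ close to one. Fatou's lemma and (9) then give the required bound, with $\eta/2$ in place of $\eta$, on any finite grid of values of $g$ and with finitely many $j$. Monotonicity extends it to $[0,\bar g]$.

When $a^2h^2\le\iota$, the squared norm of $\varepsilon f(\cdot/h)$ in the RKHS of $k$ is at most $\mathfrak q(f)$. So for $e_{zj}=\varepsilon\sqrt{\tau_j}\psi_j(\cdot/h-Mz)$, the combination $\sum c_{zj}e_{zj}$ has squared norm at most $\sum c_{zj}^2$. Therefore $k-\sum e_{zj}\otimes e_{zj}$ is a covariance kernel. Its product with $K$ is the covariance of $\lambda^\circ$. ∎

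Group the cells into cubical *blocks* of $B^d$ cells, where $B=\lfloor\log m\rfloor$. Incomplete cubes at the boundary have total volume $o(1)$ and will be ignored.

**Lemma 5.** *Fix $C$. For each $\lambda\in\mathcal B(CN)$, there are subprobability measures $\bar\rho_x$, constant on blocks, such that $\int\|\rho_{\lambda(x)}-\bar\rho_x\|_1dx\to0$ uniformly in $\lambda$.*

**Proof.** The set $\mathcal A$ is equicontinuous. The other component of $\lambda$ is an $\mathcal H$-valued Sobolev function of order $s$, with norm $O(h^{-d/2})$.

If $d=1$, this component is within $C(Bh)^{\min(s,1)}h^{-1/2}=o(1)$ of its block averages in $L^2(\mathcal X;\mathcal H)$. The claim follows from (1).

Let $\mathcal Y$ be finite. On cubes of $B^d$ blocks, approximate $\lambda$ by polynomials of degree at most $s$. The total $L^2$ error is at most $o(1)+C(B^2h)^sh^{-d/2}=o(1)$. After rescaling, it suffices to show that the functions $x\mapsto\rho_{P(x)}$, for polynomial vectors $P$ of bounded degree, are relatively compact in $L^1([0,1]^d)$. Their averages at mesh $1/B$ then converge uniformly.

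Given a sequence of such $P$, consider the polynomials $P_y$ and $P_y-P_{y'}$. Divide each by its norm if that norm diverges. This shows that, along a subsequence, they all converge almost everywhere in $[-\infty,\infty]$. At such points, the ratios $\Psi(P_y)/\Psi(P_{y'})$ and $\Psi'(P_y)/\Psi(P_y)$ converge in $[0,\infty]$ for both links. Hence $\rho_{P(x)}$ converges almost everywhere, and so in $L^1$. ∎

**Lemma 6.** *For every $\eta>0$, there are events $E_m$, determined by $X_1,\dots,X_m$, such that $\mathbb P_0(E_m)\to1$ and, for large $m$,*
$$
\int\mathbb P_\lambda(E_m)e^{NF(\lambda)}\,\Pi(d\lambda)\le e^{\eta N}.
$$

**Proof.** We prove the bound with $7\eta$ in place of $\eta$. Apply Lemma 4 with $\bar g=1+\|p_0\|\|K\|$. Put $\mathcal B=\mathcal B(CN)$ with $C>\sup F$. A small constant $\delta>0$ will be chosen last.

*Step 1: the event.* For each cell, define
$$
T_{zj}=\varepsilon\Big\{\sum_i\frac{\psi_j(X_i/h-Mz)}{\sqrt{p_0(X_i)}}-m\int\psi_j(x/h-Mz)\sqrt{p_0(x)}\,dx\Big\}.
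$$
Under $\mathbb P_0$, these variables are centered with variance $1+o(1)$. Their covariances across cells and their joint fourth cumulants are uniformly $o(1)$. So the average of $T_{zj}^2-1$ over a block tends to zero in $L^2$, uniformly over blocks. The event
$$
E^1=\Big\{\sum_{\text{blocks}}\sum_j\Big|\sum_{z\in\text{block}}(T_{zj}^2-1)\Big|\le\eta N\Big\}
$$
therefore holds w.h.p.

Take a $\delta^2/16$-net $(\lambda_i)$ of $\mathcal B$, of size $e^{o(N)}$. Let $E^2$ be the event that every set $\{p_{\lambda_i}>p_0\}$ has empirical frequency within $\delta^2/8$ of its true probability. By Hoeffding's inequality, $E^2$ holds w.h.p., and $\mathbb P_\lambda(E^2)\le e^{-cm}$ whenever $\lambda\in\mathcal B$ and $\|p_\lambda-p_0\|_1>\delta^2$. Put $E_m=E^1\cap E^2$.

For $g\in[0,\bar g]$, let
$$
\Lambda_g(T)=\max\Big\{\tfrac12\sum_j\Big[\log(1+g\tau_j)-\frac{g\tau_jT_j^2}{1+g\tau_j}\Big],\ \log\eta\Big\}.
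$$
These functions are uniformly bounded and uniformly Lipschitz in $T$. A *profile* is a family $g_z\in[0,\bar g]$ that is constant on blocks. On $E^1$, Lemma 4 gives, for every profile,
$$
\sum_z\Lambda_{g_z}(T_z)\ge\kappa M^d\sum_zg_z^\gamma-2\eta N. \tag{10}
$$

*Step 2: one cell.* Let $\mathbb Q_{t,\lambda}$ be the law of a Poisson process with intensity $tS(\lambda(x))$. The definitions of $T_z$ and $E^1$ apply to its points. Fix $t$, a profile and $\lambda^\circ$. Call a cell $z$, with center $x_z$, *regular* if there is a subprobability measure $\rho$ such that:

- $|p_0(x_z)\mathcal E(\rho)-g_z|\le\delta$;
- the averages over the cell of $\|\rho_{\lambda^\circ(x)}-\rho\|_1$ and of $|tS(\lambda^\circ(x))/(mp_0(x))-1|$ are at most $5\delta$.

We claim that for small $\delta$ and large $m$, every regular cell satisfies
$$
\mathbb E[e^{\Lambda_{g_z}(T_z)}\mid\lambda^\circ]\le1+2\eta, \tag{11}
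$$
where the expectation is over $\zeta$ and the Poisson process.

Consider any sequence of regular cells with $\delta\to0$, $m\to\infty$ and $g_z\to g$. Let $b$ be the mean of $T_z$ when $\zeta_z=0$; it need not be bounded. For fixed $\zeta_z$, equation (1), orthonormality and the identity $m h^d\varepsilon^2=1$ show that $T_{zj}$ has mean
$$
b_j+\sqrt{p_0(x_z)\tau_j}\;\rho(\zeta_{zj})+o(1).
$$
The covariance of $T_z$ tends to the identity, and its jumps are $O(\varepsilon)$. Since $\rho(\zeta_{zj})\sim\mathcal N(0,\mathcal E(\rho))$, the vector $T_z-b$ converges in law to $\mathcal N(0,\operatorname{diag}(1+g\tau_j))$.

Without the truncation, $e^{\Lambda_g}$ is the density of $\mathcal N(0,I)$ with respect to this law. By Anderson's inequality, its mean under any translate of this law is at most one. Truncation adds at most $\eta$. As the functions $e^{\Lambda_g}$ are uniformly bounded and Lipschitz, (11) follows.

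Given $\lambda^\circ$, the cells are independent, and there are at most $N$ of them. If at most $C\delta N$ cells are irregular and $\delta$ is small, then (10), (11) and Markov's inequality give
$$
\mathbb E[\mathbb Q_{t,\lambda}(E^1)\mid\lambda^\circ]\le\exp\Big\{-\kappa M^d\sum_zg_z^\gamma+5\eta N\Big\}. \tag{12}
$$

*Step 3: summation.* Three sets contribute $o(1)$ to the integral in the lemma. The first is $\mathcal B^c$. The second is the part of $\mathcal B$ where $\|p_\lambda-p_0\|_1>\delta^2$. The third is the event that $|\lambda-\lambda^\circ|$ exceeds $\delta$ in more than $\delta N$ cells, which has probability at most $2^No(1)^{\delta N}$.

For any other outcome, choose $t\in\exp(\mathbb Z/\sqrt m)$ with $|\log(tZ_\lambda/m)|\le m^{-1/2}$. The Poisson process has exactly $m$ points with probability at least $c/\sqrt m$. Hence
$$
\mathbb P_\lambda(E^1)\le C\sqrt m\,\mathbb Q_{t,\lambda}(E^1).
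$$
Since $\|\lambda\|\le C\sqrt N$, only polynomially many values of $t$ occur.

Define a profile by rounding $p_0\mathcal E(\bar\rho)$, evaluated at the center of each block, to a multiple of $\delta/2$. There are $e^{o(N)}$ such profiles. By Lemma 5, (1) and Markov's inequality, all but $C\delta N$ cells are regular, and
$$
\Big|NF(\lambda)-\kappa M^d\sum_zg_z^\gamma\Big|\le(\kappa\delta^\gamma+o(1))N\le\eta N .
$$
Summing (12) over $t$ and the profiles gives the bound $e^{6\eta N+o(N)}$. ∎

### C.2 A lower bound for the evidence

**Lemma 7.** *If $\lambda_0$ is continuous and $p_{\lambda_0}=p_0$, then for all $\delta,\eta>0$, w.h.p.,*
$$
\int_{\|\lambda-\lambda_0\|<\delta}\mathcal L\,d\Pi\ge\exp\{-NF(\lambda_0)-\eta N\}.
$$

**Proof.** Write $Pf=\int fp_0\,dx$ and $\mathbb Gf=m^{-1/2}\sum_{i\le m}(f(X_i)-Pf)$. We may assume that $\beta<s$ and that $\beta$ is not an integer.

*Step 1: smoothing.* Approximate $\lambda_0$ within $\delta'$ by a polynomial $v$ in $x$ with coefficients in $\mathcal H$. Fix $e\in\mathcal H$ with $1\le e\le2$. The equation
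$$
S(v(x)+t(x)e)=Z_{\lambda_0}p_0(x)
$$
has a unique solution, with $|t(x)|\le\delta'$. By the implicit function theorem, $t\in C^\beta$. Since $F$ is continuous, we may replace $\lambda_0$ by $v+te$.

Thus $\lambda_0$ is a $C^\beta$ map into a finite-dimensional subspace of $\mathcal H$. Extending it to $\mathbb R^d$ with compact support and smoothly cutting off frequencies above $1/h$ gives $\lambda_m$ with
$$
\|\lambda_m-\lambda_0\|\le Ch^\beta,\qquad\|\lambda_m\|_H^2\le Ch^{2(\beta-s)}=o(N).
$$
Let $u_x=\int K(\cdot,y)\rho_{\lambda_0(x)}(dy)$. This is a $C^\beta$ map into $\mathcal H$, and $\|u_x\|_{\mathcal H}^2=\mathcal E(\rho_{\lambda_0(x)})$. Define the linear map $(\mathcal Rv)(x)=\rho_{\lambda_0(x)}(v(x))$. Let $A$ be $m$ times the prior covariance operator of $\mathcal R\lambda$ on $L^2(p_0)$. Its kernel is $mk(x-x')\langle u_x,u_{x'}\rangle_{\mathcal H}$.

*Step 2: the determinant.* Split the spectral density of $k$ smoothly into low, middle and high frequencies. The middle cutoff $\chi(h\omega)$ equals one for $\iota\le|h\omega|\le1/\iota$, and vanishes outside $\iota/2\le|h\omega|\le2/\iota$. This splits $\lambda$ into three independent processes, and gives $A=A_{\rm lo}+A_{\rm mid}+A_{\rm hi}$. Direct integration gives $\operatorname{tr}A_{\rm hi}\le C\iota^{2\alpha}N$.

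The map $x\mapsto e^{i\omega\cdot x}u_x$ has $C^\beta$ norm at most $C(1+|\omega|)^\beta$. Projecting $\mathcal R\lambda_{\rm lo}$ on piecewise polynomials of mesh $1/l$ therefore leaves a mean squared error of at most $Cl^{-2\beta}(\iota/h)^{2(\beta-\alpha)}$. The projection has rank $O(l^d)$. Apart from boundedly many eigenvalues of size $O(m)$, the $j$th eigenvalue of $A_{\rm lo}$ is thus at most
$$
C\iota^{2(\beta-\alpha)}(N/j)^{1+2\beta/d}.
$$
It follows that $\log\det(I+A_{\rm lo})\le C\iota^cN+O(\log m)$. The log-determinant is subadditive on positive operators, so for small $\iota$,
$$
\log\det(I+A)\le\log\det(I+A_{\rm mid})+\eta N. \tag{13}
$$

The kernel of $A_{\rm mid}$ is $h^{-d}k_h((x-x')/h)\langle u_x,u_{x'}\rangle_{\mathcal H}$, where $k_h$ converges in Schwartz space to the inverse Fourier transform of $\chi(\omega)|\omega|^{-2s}$. Hence $A_{\rm mid}$ has bounded operator norm. By dominated convergence, for every integer $l\ge1$,
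$$
N^{-1}\operatorname{tr}A_{\rm mid}^l\to(2\pi)^{-d}\iint\{p_0(x)\|u_x\|_{\mathcal H}^2\,\chi(\omega)|\omega|^{-2s}\}^l\,d\omega\,dx .
$$
In particular, (13) is $O(N)$. Approximating $\varphi(t)/t$ by polynomials and using (9), we obtain
$$
\tfrac12\operatorname{tr}\varphi(A_{\rm mid})\le NF(\lambda_0)+o(N). \tag{14}
$$

*Step 3: fitting the sampling noise.* Let $(t_j,e_j)$ be the eigenpairs of $A_{\rm mid}$ with $t_j>0$. The RKHS $H_{\rm mid}$ of $\lambda_{\rm mid}$ embeds contractively in $H$. By the singular value decomposition, it contains orthonormal $v_j$ with $\mathcal Rv_j=\sqrt{t_j/m}\,e_j$. Put
$$
\mu=\sum_j\frac{\sqrt{t_j}}{1+t_j}(\mathbb Ge_j)\,v_j .
$$
Then
$$
\sqrt m\,\mathbb G\mathcal R\mu-\frac m2P(\mathcal R\mu)^2-\frac12\|\mu\|_{\rm mid}^2
=\frac12\sum_j\frac{t_j(\mathbb Ge_j)^2}{1+t_j}
=\frac12\sum_j\frac{t_j}{1+t_j}+o_P(N). \tag{15}
$$
For the last equality, note that $\sum_j(Pe_j)^2\le1$ and $\sum_jt_je_j(x)^2\le CN$. The first bound controls the mean of the quadratic form. The second shows that its variance is $O(N+N^2/m)$. We also get that $\|\mu\|_{\rm mid}^2$ and $mP(\mathcal R\mu)^2$ are $O_P(N)$.

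Thus $\mu$ lies w.h.p. in $\mathcal M=\{v:\|v\|_{\rm mid}\le m\}$. As functions of $(x/h,y)$, members of $\mathcal M$ have derivatives of order $l$ bounded by $C_lm$. The entropy bound for smooth functions, applied on $O(N)$ unit cubes, shows that $\mathcal M$ has entropy at most $Nm^{o(1)}$ at radius $1/m$.

Since $\sum_jv_j(x,y)^2\le C\varepsilon^2$, each value $\mu(x,y)$ equals $\mathbb Gf$ for some $f$ with $Pf^2\le C\varepsilon^2$ and $\|f\|\le C\varepsilon\sqrt N$. Bernstein's inequality on a grid of polynomial size gives $\|\mu\|\le\varepsilon^{2/3}$ w.h.p.

*Step 4: integration.* Define the centered Gaussian probability measure
$$
\Pi^*(dv)=\det(I+A)^{1/2}\exp\{-\tfrac m2P(\mathcal Rv)^2\}\,\Pi(dv)
$$
and the symmetric set $V=\{\|v\|\le\varepsilon^{2/3},\ P(\mathcal Rv)^2\le C'\varepsilon^2\}$. We claim that $\Pi^*(V)\ge e^{-o(N)}$ for large $C'$.

Prior paths are Hölder of every order below $\alpha$ in $x$, and smooth in $y$. So for every $c>0$, some set of prior mass $1/2$ has entropy $O(t^{-d/\alpha-c})$ at radius $t$. By Anderson's inequality, centered balls have the largest mass, and this mass increases when the covariance decreases. Hence
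$$
\Pi^*(\|v\|\le\varepsilon^{2/3})\ge\Pi(\|v\|\le\varepsilon^{2/3})\ge e^{-o(N)}.
$$
Under $\Pi^*$, the variable $mP(\mathcal Rv)^2$ is a weighted sum of independent $\chi^2_1$ variables. Its weights are at most one and sum to $O(N)$, by (13). It therefore exceeds $C'N$ with probability at most $e^{-N}$, which proves the claim.

For $v\in V$, write
$$
\Delta=G(\lambda_m+\mu+v)-G(\lambda_0)=\mathcal R(\mu+v)+r_{\mu,v}.
$$
By (1), $\|r_{\mu,v}\|\le\varepsilon^{1+c}$ for some $c>0$. The corresponding marginal density is $p_0e^\Delta/Pe^\Delta$. So, uniformly over $V$,
$$
\begin{aligned}
\log\mathcal L(\lambda_m+\mu+v)&\ge\sqrt m\,\mathbb G\Delta-mP(e^\Delta-1-\Delta)\\
&\ge\sqrt m\,\mathbb G\mathcal R(\mu+v)-\tfrac m2P\{\mathcal R(\mu+v)\}^2+\sqrt m\,\mathbb Gr_{\mu,v}-o_P(N).
\end{aligned}
$$
For fixed $v$, Hoeffding's maximal inequality gives
$$
\mathbb E_0\sup_{\mu\in\mathcal M,\ \|\mu\|\le\varepsilon^{2/3}}|\sqrt m\,\mathbb Gr_{\mu,v}|\le\varepsilon^{1+c}\sqrt{mN}\,m^{o(1)}+C=o(N).
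$$
The measure $\Pi^*(\cdot|V)$ does not depend on the data. The average of $\sqrt m\,\mathbb Gr_{\mu,v}$ under it is therefore $o_P(N)$.

Now apply the Cameron–Martin formula for the shift $\lambda_m+\mu$, and then Jensen's inequality under $\Pi^*(\cdot|V)$. Terms linear in $v$ have mean zero by symmetry. We obtain
$$
\log\int_{\lambda_m+\mu+V}\mathcal L\,d\Pi\ge\sqrt m\,\mathbb G\mathcal R\mu-\tfrac m2P(\mathcal R\mu)^2-\tfrac12\|\lambda_m+\mu\|_H^2-\tfrac12\log\det(I+A)-o_P(N).
$$
Here $\|\lambda_m+\mu\|_H^2\le\|\mu\|_{\rm mid}^2+o_P(N)$. By (13)–(15), the right side is at least $-NF(\lambda_0)-\eta N/2-o_P(N)$. The domain of integration lies within $\delta$ of $\lambda_0$ w.h.p. ∎

### C.3 Proofs of Theorems 2 and 3

**Proof of Theorem 2.** On the ball $\|\lambda-\lambda_0\|<\eta/4$, the law of large numbers gives
$$
\log\mathcal L'(\lambda)\ge-nD_0(\lambda_0)-\eta n/2-o_P(N+n).
$$
By Lemma 7, $\log\mathcal Z\ge-NF(\lambda_0)-nD_0(\lambda_0)-\eta(N+n)$ w.h.p. Apply Lemma 3 with $r=N+n$, $\Phi_m=NF$ and the events of Lemma 6. This gives the theorem with $5\eta$ in place of $\eta$. ∎

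**Proof of Theorem 3.** (a) Put $f_0=p_0q_0$ and $\lambda_0=\Psi^{-1}(f_0/(2\|f_0\|))$. Then $p_{\lambda_0}=p_0$ and $D_0(\lambda_0)=0$. Theorem 2 and (2) give consistency.

For the other parts, note that $D_\delta\ge-\delta$. If $N/n\ge\tau>0$ eventually, Theorem 2 shows that, for every $\eta>0$, the posterior concentrates on
$$
F(\lambda)\le F(\lambda_0)+D_0(\lambda_0)/\tau+\eta. \tag{16}
$$

(b) Identify densities with the corresponding measures. Choose a continuous positive density $q_*$ on $\mathcal Y$ with $\mathcal E(q_*)$ close to $\mathcal E(\mu_K)$, and take $\lambda_0=\log(p_0q_*)$. If $N/n\to\infty$, then (16) shows that
$$
\int p_0(x)^\gamma\{\mathcal E(q_\lambda(\cdot|x))^\gamma-\mathcal E(\mu_K)^\gamma\}\,dx
$$
vanishes. Minimality of $\mu_K$ gives $\mathcal E(q)-\mathcal E(\mu_K)\ge\mathcal E(q-\mu_K)$ for every probability measure $q$. The first claim follows.

For the second claim, put $\lambda_t=\log[p_0\{(1-t)q_0+tq_*\}]$, so that $\lambda_0$ now represents the truth. Convexity of $\mathcal E$ and concavity of $u\mapsto u^\gamma$ give
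$$
F(\lambda_t)-F(\lambda_0)\le t\kappa\gamma\int p_0^\gamma\,\mathcal E(q_0)^{\gamma-1}\{\mathcal E(q_*)-\mathcal E(q_0)\}\,dx .
$$
If $q_0$ is not identically $\mu_K$, the right side is at most $-ct$ once $\mathcal E(q_*)$ is close enough to the minimum. On the other hand, $D_0(\lambda_t)\le Ct^2$. Applying (16) to $\lambda_t$ with small $t$, we find that the posterior concentrates on $F(\lambda)\le F(\lambda_0)-ct/2$. Since $F$ is a continuous function of $q_\lambda$ in $\|\cdot\|_*$, the posterior rejects the truth.

(c) Take $\lambda_0(x,y)=T(t(x)-y_1)$, where $t(x)$ solves $S(\lambda_0(x))=p_0(x)/(2\|p_0\|)$. Then $p_{\lambda_0}=p_0$ and $\rho_{\lambda_0(x)}(\mathcal Y)\le C/T$. So $F(\lambda_0)\to0$ as $T\to\infty$.

By (16), for every $\eta>0$ the posterior concentrates on $F\le\eta$ once $\tau$ is large enough. Since $\mathcal E(\rho)\ge(\min K)\rho(\mathcal Y)^2$ for positive $\rho$, this makes $\int\rho_{\lambda(x)}(\mathcal Y)\,dx$ as small as we wish. The inequality $|\sigma(t)-1_{t>0}|\le2\sigma'(t)$ gives
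$$
\|q_\lambda(\cdot|x)-U_{\lambda,x}\|_1\le4\rho_{\lambda(x)}(\mathcal Y),
$$
which proves the first claim.

Finally, a strictly positive density that is an $L^1$ limit of uniform densities on subsets of $\mathcal Y$ must equal one. So if $q_0\not\equiv1$, its average distance from such densities is positive. The second claim follows. ∎
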